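# Switching Preconditioners in Multipass SGD and Effective Dimension under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether multipass Preconditioned Stochastic Gradient Descent (PSGD) can generalise better by changing its preconditioner during training, and how many changes are worth making. The answer depends on the mismatch $\chi=\kappa(H^{-1}\Sigma)$ between the curvature $H$ and the gradient covariance $\Sigma$. In the noisy quadratic model we determine, up to universal constants, the best risks attainable by a schedule of positive definite preconditioners. They are described by a new effective dimension, which charges each pair of noise directions the smaller of their two variances. A fixed preconditioner pays their average. In the worst case, the best fixed preconditioner loses a factor $\Theta(\sqrt\chi)$ against the best schedule, while $m\ge2$ successive preconditioners lose $\Theta(1+(\log\chi/m)^2)$. A single switch can improve the statistical rate from $n^{-1/2-\varepsilon}$ to $1/n$. For general smooth strongly convex losses, we attain the new effective dimension up to the condition number of the loss and logarithms of $\chi$.

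## 1 INTRODUCTION

Given an i.i.d. sample $S=(z_1,\dots,z_n)$ and a loss $\ell$, write
$$
f(x)=\mathbb E_z[\ell(x,z)],\qquad f_S(x)=\frac1n\sum_{i=1}^n\ell(x,z_i),\qquad \delta f(x)=f(x)-f(x^*)
$$
for the population, empirical and excess risks, where $x^*$ minimises $f$ on $\mathbb R^d$. We study multipass PSGD with a preconditioner that may vary in time:
$$
x_{t+1}=x_t-\eta_tP_t\nabla\ell(x_t,z_{i_t}),\qquad P_t\succ0. \tag{1}
$$

Vary et al. (2026) analyse (1) with a fixed $P$. They allow *misspecification*: the curvature $H$ and the gradient covariance $\Sigma$ differ, and the three matrices need not commute. Their bound is minimised by $P=H^{-1}$, which gives the rate $\operatorname{tr}(H^{-1}\Sigma)/n$. This is minimax optimal when nothing is known about $x^*$.

That conclusion concerns runs long enough to forget the initialisation. A run that stops earlier learns some directions and leaves others alone, and its risk can be far smaller. The preconditioner selects these directions, a trade-off studied for fixed $P$ by Amari et al. (2021). In practice the preconditioner also changes during training, sometimes with the explicit aim of generalising better (Keskar and Socher, 2017). We therefore ask:

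*Can a schedule of preconditioners beat every fixed one? If so, by how much, and how many preconditioners does it need?*

We measure misspecification by $\chi=\kappa(H^{-1}\Sigma)$, which equals one exactly when $\Sigma$ is proportional to $H$. The answer is expressed through
$$
\Gamma_1(\chi)=\sqrt\chi,\qquad \Gamma_m(\chi)=1+\Big(\frac{\log\chi}{m}\Big)^2\quad(m\ge2).
$$

### 1.1 Our contributions

1. We introduce an effective dimension that describes the optimal risks of scheduled PSGD in the noisy quadratic model, with no commutativity assumption (Theorems 6 and 8).
2. We show that any schedule can be replaced by one with $m$ preconditioners at the cost of a factor $O(\Gamma_m(\chi))$, simultaneously for all $x^*$ (Corollary 9).
3. We prove a matching lower bound for every $m$ and $\chi$ (Theorem 10), and show that one switch can change the exponent of the statistical rate (Proposition 11).
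4. We extend the upper bound, with logarithmic losses, to the smooth strongly convex class of Vary et al. (Theorem 7).

**Quadratic losses.** In a well-specified model, scheduling gains at most a constant. Under misspecification it can gain $\sqrt\chi$. One switch recovers all but a factor $\log^2\chi$ of the possible gain. Order $\log\chi$ switches are necessary and sufficient to recover the rest.

**Scope.** Schedules are chosen before the sample is seen. They may depend on $H$, $\Sigma$ and $n$, and in Theorem 10 even on $x^*$. Preconditioners estimated from the training sample are not covered. The sharp dependence on $m$ is proved for quadratic losses only.

**Notation and terminology.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa(\cdot)$ for the ratio of extreme eigenvalues. Projections are orthogonal. A *positive contraction* is a symmetric matrix $A$ with $0\preceq A\preceq I$. The letters $c,C$ denote positive universal constants, which we have not optimised.

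## 2 Proof Sketch and Technical Challenges

Take $H=I$ and quadratic losses. Up to the noise from sampling indices, the output of PSGD is $x_0+(I-N)(\bar z-x_0)$, where $\bar z$ is the sample mean and $N$ is the product of the matrices $I-\eta_tP_t$. With $m$ preconditioners, $N$ is a product of $m$ positive contractions. The problem is to find out which linear estimators such products can approximate.

### 2.1 Why a Second Preconditioner Helps

Let $\Sigma=\operatorname{diag}(1,\chi)$. Suppose that $x^*-x_0$ is a large multiple of a unit vector $v$ whose second coordinate $\delta$ is small. To remove the bias we need $Nv\approx0$. If $N$ is symmetric, this forces $v^\top N\approx0$. All the noise along $v$ is then fitted, at a cost of order $(1+\chi\delta^2)/n$.

Now fit along $v$, and afterwards refit the first coordinate alone. Only the second coordinate of the earlier error survives, and it is smaller by a factor $\delta$. The cost falls to order $(1+\chi\delta^4)/n$. For $\delta^2=\chi^{-1/2}$ the gain is $\sqrt\chi$.

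### 2.2 Triangular Estimators from Symmetric Factors

In general, we split the spectrum of $\Sigma$ into $L\asymp1+\log\chi$ dyadic bands and discard the bands one at a time, starting with the noisiest. Each band is then estimated by least squares from itself and the quieter bands. The resulting matrix $N$ is block triangular, and it uses $L$ preconditioners.

To use fewer, we treat $k$ bands at once. We add a correction that cancels the error passed between these bands. By itself this correction would make the preconditioner indefinite. We restore positivity with a block diagonal term, which costs a factor $k^2$ in variance.

The main difficulty is to show that no other product does better. On our hard instance, small variance forces a rescaling of $I-N$ to be nearly triangular. Having only $m$ factors forces its antisymmetric part to be close to rank $2m$. We pass to a resolvent, where both properties can be measured in Frobenius norm, and show that they conflict.

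## 3 Preliminaries

**Whitening.** The change of variables $x\mapsto H^{1/2}x$ replaces $(H,P_t,\Sigma)$ by
$$
(I,\ H^{1/2}P_tH^{1/2},\ H^{-1/2}\Sigma H^{-1/2}).
$$
It preserves the excess risk and $\chi$. From now on $H=I$, $\Sigma\succ0$ and $\chi=\kappa(\Sigma)$. We write $\theta=x^*-x_0$.

**Definition 1 (Runs and phases).** A *run* is the iteration (1) with deterministic $x_0$, horizon $T\ge0$, preconditioners $P_t\succ0$ and steps $0<\eta_t\le1/\lambda_{\max}(P_t)$. The index sequence is independent of the sample. An *$m$-phase run* changes its preconditioner at most $m-1$ times. Its step sizes may change freely.

**Definition 2 (Noisy quadratic model).** The loss is $\ell(x,z)=\frac12\|x-z\|^2$, where $\mathbb Ez=x^*$ and $\operatorname{Cov}(z)=\Sigma$. The *risk* of a run is $\mathcal R(\theta)=\mathbb E[\delta f(x_T)]$.

We use this model everywhere except in Section 4.2. The *residual matrix* of a run and its *variance* are
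$$
N=(I-\eta_{T-1}P_{T-1})\cdots(I-\eta_0P_0),\qquad \mathcal V(N)=\|(I-N)\Sigma^{1/2}\|_F^2 .
$$

**Lemma 3 (Reduction to matrix products).**

(i) Every run satisfies $2\mathcal R(\theta)\ge\|N\theta\|^2+\mathcal V(N)/n$. For an $m$-phase run, $N$ is a product of $m$ positive contractions.

(ii) Let $N=A_m\cdots A_2(I-Q)$, where $Q$ is a projection and the $A_k$ are positive contractions. For every $\varepsilon>0$, some $m$-phase run with i.i.d. uniform indices satisfies
$$
2\mathcal R(\theta)\le\|(I-Q)\theta\|^2+\mathcal V(N)/n+\varepsilon\qquad\text{for all }\theta .
$$

**Effective dimensions.** A projection $Q$ will describe the subspace that a run learns.

**Definition 4.** Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $\Sigma$, and let $Q_{ij}$ be the entries of $Q$ in a corresponding orthonormal eigenbasis. The *fixed* and *scheduled effective dimensions* of $Q$ are
$$
d_{\rm fix}(Q)=\operatorname{tr}(Q\Sigma)=\sum_{i,j}\frac{\sigma_i+\sigma_j}{2}\,Q_{ij}^2,\qquad
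d_{\rm sch}(Q)=\sum_{i,j}\min(\sigma_i,\sigma_j)\,Q_{ij}^2 .
$$

If $\Pi_s$ is the spectral projection of $\Sigma$ on $(s,\infty)$, then
$$
d_{\rm sch}(Q)=\int_0^\infty\|\Pi_sQ\Pi_s\|_F^2\,ds. \tag{2}
$$
The two dimensions agree exactly when $Q$ commutes with $\Sigma$. For $Q=I$, both equal $\operatorname{tr}(H^{-1}\Sigma)$ in the original coordinates.

**Lemma 5.** $d_{\rm sch}(Q)\le d_{\rm fix}(Q)\le\sqrt\chi\,d_{\rm sch}(Q)$.

Both lemmas are proved in Appendix B.

## 4 Excess risk bounds for scheduled PSGD

### 4.1 Risk bounds for quadratic losses

**Theorem 6 (Risk with $m$ preconditioners).** For every projection $Q$ and every $m\ge1$, there is an $m$-phase run with i.i.d. uniform indices such that
$$
\mathcal R(\theta)\le\frac12\|(I-Q)\theta\|^2+C\,\Gamma_m(\chi)\,\frac{d_{\rm sch}(Q)}n\qquad\text{for all }\theta .
$$
For $m=1$, the last term can be replaced by $d_{\rm fix}(Q)/n$.

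The proof, in Appendix C.2, constructs the preconditioners explicitly from $Q$ and $\Sigma$. The bias term is the same for every $m$, so the additional phases only remove variance.

### 4.2 Risk bounds for strongly convex smooth losses

The benefit of switching persists when the curvature is known only up to constants. Assume, as in Vary et al. (2026), that each $\ell(\cdot,z)$ is $\alpha$-strongly convex and $\beta$-smooth, and that $\operatorname{Cov}(\nabla\ell(x,z))\preceq\Sigma$ for all $x$. Put $\kappa_\ell=\beta/\alpha$ and $L=1+\lfloor\log_2\chi\rfloor$.

Take disjoint subsamples $S_1,\dots,S_m$ of size $\lfloor n/m\rfloor$. In phase $k$, run PSGD on $S_k$ to convergence, using the projection onto a subspace $V_k$ as a semidefinite preconditioner. Starting from $x^{(0)}=x_0$, this gives
$$
x^{(k)}=\arg\min\{f_{S_k}(x):x\in x^{(k-1)}+V_k\}. \tag{3}
$$

**Theorem 7 (General losses).** For every projection $Q$ and $1\le m\le n$, there are subspaces $V_1,\dots,V_m$, depending only on $Q$, $\Sigma$ and $m$, such that
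$$
\mathbb E[\delta f(x^{(m)})]\le\beta\|(I-Q)\theta\|^2+32\,\kappa_\ell\,m^3L\,\chi^{1/(2m)}\,\frac{d_{\rm sch}(Q)}{\alpha n}.
$$

The proof is in Appendix C.3. For $m=L\le n$, the factor multiplying $d_{\rm sch}(Q)/(\alpha n)$ is $O(\kappa_\ell L^4)$. The class contains the quadratic model scaled by $\alpha$, so Theorem 8 below shows that the bound is optimal up to this factor. We do not know whether the power $\chi^{1/(2m)}$ is necessary when $m\ge2$ and $\kappa_\ell>1$.

## 5 Lower bounds on the expected risk

**Theorem 8 (Lower bound for every schedule).** For every run, with any number of phases, there is a projection $Q$ such that
$$
\mathcal R(\theta)\ge\frac1{12}\Big(\|(I-Q)\theta\|^2+\frac{d_{\rm sch}(Q)}n\Big)\qquad\text{for all }\theta .
$$
For a one-phase run, the statement holds with $d_{\rm fix}$ in place of $d_{\rm sch}$.

The proof is in Appendix D.1. Applying Theorem 6 to this projection gives an instance-wise comparison.

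**Corollary 9.** For every run with risk $\mathcal R$ and every $m\ge1$, some $m$-phase run has risk at most $C\,\Gamma_m(\chi)\,\mathcal R(\theta)$ at every $\theta$.

The same factor therefore applies to Bayes risks under any prior, and to worst-case risks over any set of targets.

**Algorithmic lower bounds for few phases.** The factor $\Gamma_m$ is sharp even if the run is tuned to the target.

**Theorem 10 (Lower bound for $m$ phases).** For every $m\ge1$ and $\chi\ge1$, there are a covariance $\Sigma$ with $\kappa(\Sigma)\le\chi$, in dimension $O(1+\log\chi)$, and a rank-one projection $Q$ with the following property. If $\theta\in\operatorname{ran}Q$ and $n\|\theta\|^2$ is large enough, then every $m$-phase run satisfies
$$
\mathcal R(\theta)\ge c\,\Gamma_m(\chi)\,\frac{d_{\rm sch}(Q)}n .
$$

On the same instance, Theorem 6 gives a run with $O(1+\log\chi)$ phases and risk at most $Cd_{\rm sch}(Q)/n$. Theorem 10 is proved in Appendix D.2.

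In high dimension, the gap appears in the exponent of the rate.

**Proposition 11 (One switch changes the rate).** For every $\varepsilon>0$ and even $d$, there are $\Sigma\preceq I$ and a set $\Theta\subset\{\|\theta\|^2\le1+1/\varepsilon\}$ such that, for every $n\le d/2$:

(i) every one-phase run has $\sup_\Theta\mathcal R\ge\frac18n^{-1/2-\varepsilon}$;

(ii) some two-phase run has $\sup_\Theta\mathcal R\le2(1+1/\varepsilon)/n$.

**Non-symmetric preconditioners.** Scheduling does not remove the whole cost of misspecification. The classical gap between ordinary and generalised least squares remains.

**Proposition 12.** Allow arbitrary deterministic matrices $P_t$ in (1). Every such iteration is matched within a factor $8\chi$, at every $\theta$, by a one-phase run. Conversely, for each $\chi$ there is an instance with $d=2$ on which a single non-symmetric $P$ has risk at most $2/n$, while every run of Definition 1 has risk at least $\chi/(40n)$.

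Both propositions are proved in Appendix D.3.

## Appendix A. Additional related work

**Preconditioning and early stopping.** The closest works are Vary et al. (2026) and Amari et al. (2021). Scott et al. (2025) give convergence rates and noise floors for positive definite preconditioners. Instance-wise comparisons between ridge regression and other spectral estimators appear in Dhillon et al. (2013) and Ali et al. (2019). The one-phase case of Theorem 8 is essentially the rounding argument of Dhillon et al. Schedules of scalar step sizes have been studied closely, for example by Ge et al. (2019), but in our model they all belong to the one-phase class. We know of no earlier bound on the statistical value of the number of preconditioners.

**Misspecification.** Estimators that ignore the noise geometry are known to be inefficient in general (Cohen, 1966; Bloomfield and Watson, 1975; Müller, 2013). Proposition 12 is a version of this fact for PSGD. Our main results concern the class of estimators between symmetric shrinkage and arbitrary linear maps.

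**Products of positive matrices.** Every real matrix with positive determinant is a product of five positive definite matrices (Ballantine, 1968). Our factors must also be contractions. Exact factorisations of that kind are studied by Oikhberg (1999) and Li et al. (2016), whereas we need approximation in a norm weighted by $\Sigma$.

The proof of Theorem 10 borrows three classical ideas. These are telescoping the loss of norm along a product (Halperin, 1962), exponential conjugation of a resolvent (Combes and Thomas, 1973), and controlling a triangular operator by its antisymmetric part (Gohberg and Krein, 1970).

## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 3

Let $\Phi_t=(I-\eta_{T-1}P_{T-1})\cdots(I-\eta_{t+1}P_{t+1})\,\eta_tP_t$. Then $\sum_t\Phi_t=I-N$ and
$$
x_T-x^*=-N\theta+\sum_t\Phi_t(z_{i_t}-x^*).
$$
Conditioning on the indices gives
$$
2\mathcal R(\theta)=\|N\theta\|^2+\mathbb E\sum_{i=1}^n\Big\|\sum_{t:\,i_t=i}\Phi_t\Sigma^{1/2}\Big\|_F^2 .
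$$
By Cauchy–Schwarz, the last term is at least $\mathcal V(N)/n$. For i.i.d. uniform indices it equals
$$
\frac{\mathcal V(N)}n+\Big(1-\frac1n\Big)\sum_t\|\Phi_t\Sigma^{1/2}\|_F^2. \tag{4}
$$
These facts hold for arbitrary matrices $P_t$. Within a phase of a run, the factors $I-\eta_tP_t$ are commuting positive contractions, so their product is a positive contraction. This proves (i).

For (ii), give each phase $\tau$ steps and let $\tau\to\infty$.

In the first phase use $P=Q+(I-Q)/\tau$ and $\eta_t=1/(t+1)$. The residual matrix of this phase is $\rho_\tau(I-Q)$, where $\rho_\tau\le1$ and $\rho_\tau\to1$. Its steps have $\|\Phi_t\|\le1/\tau$.

In phase $k\ge2$ use $P=-\log\big((1-2/\tau)A_k+I/\tau\big)\succ0$ and $\eta_t=1/\tau$. Since $\|P\|\le\log\tau$, the residual matrix of this phase tends to $A_k$, and its steps have $\|\Phi_t\|\le(\log\tau)/\tau$.

The bias term is thus at most $\|(I-Q)\theta\|^2$, and the variance term (4) tends to $\mathcal V(N)/n$. ∎

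### B.2 Proof of Lemma 5

The first inequality is immediate. Let $r=\operatorname{rank}Q$. Then $\operatorname{tr}(Q\Pi_s)\le\sqrt r\,\|\Pi_sQ\Pi_s\|_F$. Integrating over $0\le s\le\lambda_{\max}(\Sigma)$ and using Cauchy–Schwarz and (2), we get
$$
d_{\rm fix}(Q)^2\le r\,\lambda_{\max}(\Sigma)\,d_{\rm sch}(Q).
$$
Finally, $d_{\rm sch}(Q)\ge\lambda_{\min}(\Sigma)\|Q\|_F^2=r\lambda_{\min}(\Sigma)$. ∎

## Appendix C. Lemmata and proofs for the upper bounds

### C.1 Noise bands

Let $L=1+\lfloor\log_2\chi\rfloor$ and $s_j=2^j\lambda_{\min}(\Sigma)$. For $1\le j\le L$, let $E_j$ be the spectral projection of $\Sigma$ on $[s_j/2,s_j)$. Write $E_{\le j}$, $E_{\ge j}$ and so on for partial sums, and put
$$
q_j=\|E_{\ge j}QE_{\ge j}\|_F .
$$
We have $\Pi_s\succeq E_{\ge j}$ for $s\in[s_j/4,s_j/2)$, and these intervals are disjoint. Hence, using (2),
$$
\Sigma\preceq\tilde\Sigma:=\sum_js_jE_j,\qquad \sum_js_jq_j^2\le4\,d_{\rm sch}(Q). \tag{5}
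$$
For $A\succeq0$ and $E_J=\sum_{j\in J}E_j$, Cauchy–Schwarz gives the pinching inequality
$$
E_JAE_J\preceq|J|\sum_{j\in J}E_jAE_j. \tag{6}
$$

Let $V=\operatorname{ran}Q$, and let $Q_j$ project onto $E_{\le j}V$, so that $Q_0=0$ and $Q_L=Q$. Then $R_j=E_{\le j}-Q_j$ projects onto $\operatorname{ran}E_{\le j}\cap V^\perp$, which increases with $j$. The differences $W_j=R_j-R_{j-1}$ are therefore mutually orthogonal projections. They satisfy
$$
W_jE_i=0\quad(i>j),\qquad E_jW_jE_j=E_j-E_jQ_jE_j. \tag{7}
$$

**Lemma 13.** We have $\|E_iQ_jE_i\|_F\le q_i$ for $i\le j$, and $\|W_jE_i\|_F^2\le q_iq_j$ for $i<j$.

*Proof.* The matrix $E_iQ_jE_i=E_i-E_iR_jE_i$ is positive semidefinite and decreases in $j\ge i$. So it suffices to prove the first claim for $j=i$. For $v\in V$ with $E_{\le i}v\ne0$,
$$
\frac{\|E_iv\|^2}{\|E_{\le i}v\|^2}\le\frac{\|E_{\ge i}v\|^2}{\|v\|^2},
$$
because the right side adds $\|E_{>i}v\|^2$ to both terms of a fraction that is at most one. Every subspace of $E_{\le i}V$ is the bijective image of a subspace of $V$. By the Courant–Fischer theorem, the ordered eigenvalues of $Q_iE_iQ_i$ are at most those of $QE_{\ge i}Q$. Thus
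$$
\|E_iQ_iE_i\|_F=\|Q_iE_iQ_i\|_F\le\|QE_{\ge i}Q\|_F=q_i .
$$

For the second claim, note that $E_j$ is injective on $\operatorname{ran}W_j$. Indeed, a vector of $\operatorname{ran}W_j$ killed by $E_j$ also lies in $\operatorname{ran}R_{j-1}$, so it is zero. The eigenvalues of $W_jE_jW_j$ on $\operatorname{ran}W_j$ are therefore the nonzero eigenvalues of $E_jW_jE_j$. By (7), the matrix $Y=E_{<j}W_jE_{<j}$ satisfies
$$
\|Y\|_F=\|W_j-W_jE_jW_j\|_F\le\|E_jQ_jE_j\|_F\le q_j .
$$
Since $R_{j-1}Y=0$, we have $Y=Q_{j-1}YQ_{j-1}$. Consequently,
$$
\|W_jE_i\|_F^2=\operatorname{tr}(E_iY)=\operatorname{tr}(Q_{j-1}E_iQ_{j-1}Y)\le q_iq_j .\qquad∎
$$

### C.2 Proof of Theorem 6

If $Q=0$, take $T=0$. Otherwise $d_{\rm sch}(Q)>0$, so the $\varepsilon$ in Lemma 3(ii) can be absorbed into the variance term. For $m=1$, take $N=I-Q$ and apply Lemma 5.

Let $m\ge2$. Partition $\{1,\dots,L\}$ into at most $\lfloor m/2\rfloor$ intervals, each of length at most $k=\lceil L/\lfloor m/2\rfloor\rceil$. We spend two phases on each interval.

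**Two phases for one interval.** For $J=\{a+1,\dots,b\}$, put $W_J=R_b-R_a$ and
$$
B=\sum_{j\in J}E_jW_j,\qquad D=k\sum_{j\in J}E_jQ_bE_j .
$$
Then $B=E_JBW_J$ and $\|B\|\le1$. Let $F$ be the spectral projection of $D$ on $[0,1/4]$. It commutes with every $E_j$. Define
$$
G=Q_bFB,\qquad U=2B^\top FDFB,\qquad A_J=I-U+G+G^\top-\tfrac12Q_b .
$$
By (6), $2G^\top G\preceq U\preceq\frac12W_J$. Hence
$$
|2x^\top Gx|=2|\langle Gx,Q_bx\rangle|\le x^\top Ux+\tfrac12\|Q_bx\|^2 .
$$
It follows that $0\preceq I-A_J\preceq2U+Q_b\preceq W_J+Q_b\preceq I$. So $A_J$ is a positive contraction.

Using $W_JQ_b=0$ and $Q_a-Q_b=W_J-E_J$, we obtain
$$
N_J:=A_J(I-Q_b)=I-Q_b-U+G=I-Q_a+X_J,
$$
where $X_J=W_J-E_J-U+G$.

**The product.** Let $N_{(b)}$ be the product of the $N_J$ over the intervals contained in $\{1,\dots,b\}$, with higher intervals on the right. Set $N_{(0)}=I$. These matrices have norm at most one, and $N_{(a)}Q_a=0$. Therefore $N_{(b)}=N_{(a)}+N_{(a)}X_J$.

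The full product $N=N_{(L)}$ has at most $m$ factors, and its rightmost factor is $I-Q$. By telescoping,
$$
\|(I-N)E_i\|_F\le\sum_J\|X_JE_i\|_F .
$$

**The error in each band.** There are three cases.

- If $i>b$, then $X_JE_i=0$.
- If $i\le a$, then $X_JE_i=A_JW_JE_i$. By Lemma 13, its Frobenius norm is at most $\sum_{j\in J}\sqrt{q_iq_j}$.
- If $i\in J$, then $X_JE_i=-UE_i+Q_b(FB-I)E_i$.

In the last case, (7) and Lemma 13 give
$$
t_i:=\|(B-I)E_i\|_F\le\sum_{j\in J,\ j\ge i}\sqrt{q_iq_j},\qquad \|DE_i\|_F\le kq_i .
$$
Since $\|FD\|\le1/4$ and $I-F\preceq16D^2$, we get
$$
\|UE_i\|_F\le2kq_i+t_i/2,\qquad \|(FB-I)E_i\|_F\le4kq_i+t_i .
$$
Combining the three cases,
$$
\|(I-N)E_i\|_F\le6kq_i+\tfrac32\sum_{j\ge i}\sqrt{q_iq_j}.
$$

**Summation.** Put $h_j=\sqrt{s_j}\,q_j$. For $j\ge i$,
$$
\sqrt{s_iq_iq_j}=2^{-(j-i)/4}\sqrt{h_ih_j}\le2^{-(j-i)/4}\,\frac{h_i+h_j}2 .
$$
We have $\sum_{r\ge0}2^{-r/4}<6.3$. Young's convolution inequality and (5) now give
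$$
\mathcal V(N)\le\sum_is_i\|(I-N)E_i\|_F^2\le(6k+10)^2\sum_jh_j^2\le1024\,k^2\,d_{\rm sch}(Q).
$$
Since $k\le1+3L/m$, we have $k^2\le C\Gamma_m(\chi)$. Lemma 3(ii) completes the proof. ∎

### C.3 Proof of Theorem 7

**The subspaces.** Let $D=\sum_jE_jQE_j$. By (6) and (5),
$$
Q\preceq LD,\qquad \operatorname{tr}(D^2\tilde\Sigma)\le4d_{\rm sch}(Q).
$$
For $1\le k\le m+1$, set $\epsilon_k=\chi^{-(m+1-k)/(2m)}$. Let $F_1=I$ and $F_{m+1}=0$. For $2\le k\le m$, let $F_k$ be the spectral projection of $D$ on $(\epsilon_k/(2L),\infty)$. The $F_k$ decrease in $k$ and commute with every $E_j$.

Put $V_k=F_kV$, and let $P_k$ project onto $V_k$. We claim that, for $1\le k\le m$,
$$
\operatorname{tr}(P_k\Sigma)\le\frac{16L\,d_{\rm sch}(Q)}{\epsilon_k},\qquad \|(I-P_{k+1})P_k\|^2\le\epsilon_{k+1}. \tag{8}
$$

For $v\in V$ and $k\le m$, the bound $Q\preceq LD$ gives $\|(I-F_k)v\|^2\le\frac{\epsilon_k}2\|v\|^2$. Thus $\|F_kv\|^2\ge\frac12\|v\|^2$, and so $P_k\preceq2F_kQF_k$. For $k\ge2$ this yields
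$$
\operatorname{tr}(P_k\Sigma)\le2\operatorname{tr}(F_kD\tilde\Sigma)\le\frac{4L}{\epsilon_k}\operatorname{tr}(D^2\tilde\Sigma),
$$
which proves the first bound in (8). For $k=1$ it follows from Lemma 5.

The second bound is trivial for $k=m$. For $k<m$ and $v\in V$,
$$
\operatorname{dist}(F_kv,V_{k+1})^2\le\|(I-F_{k+1})v\|^2\le\epsilon_{k+1}\|F_kv\|^2 .
$$

**The risk.** Let $y_k$ minimise $f$ on $x^{(k-1)}+V_k$, so that $y_{m+1}=x^{(m)}$. For $k\le m$, put $\zeta_k=x^{(k)}-y_k\in V_k$. Strong convexity and the two optimality conditions give
$$
\alpha\|\zeta_k\|\le\|P_k(\nabla f_{S_k}-\nabla f)(y_k)\| .
$$
The point $y_k$ is independent of $S_k$, and $|S_k|\ge n/(2m)$. Hence
$$
\mathbb E\|\zeta_k\|^2\le\frac{2m\operatorname{tr}(P_k\Sigma)}{\alpha^2n}.
$$

The function $g=\sqrt{2\,\delta f/\beta}$ is 1-Lipschitz, since $\|\nabla f\|^2\le2\beta\,\delta f$. Therefore $g(y_1)\le g(x_0+Q\theta)\le\|(I-Q)\theta\|$, and
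$$
g(y_{k+1})\le g(x^{(k)}-P_{k+1}\zeta_k)\le g(y_k)+\|(I-P_{k+1})\zeta_k\| .
$$
Summing over $k$ and applying (8),
$$
\big(\mathbb E\,g(x^{(m)})^2\big)^{1/2}\le\|(I-Q)\theta\|+m\Big(\frac{32\,mL\,\chi^{1/(2m)}d_{\rm sch}(Q)}{\alpha^2n}\Big)^{1/2}.
$$
Squaring and multiplying by $\beta/2$ proves the theorem. ∎

## Appendix D. Proofs for the lower bounds

Throughout, $M=I-N$. We use two facts repeatedly.

First, $M+M^\top\succeq I-N^\top N$. If $\|N\|\le1$ and $Nv=0$, this implies
$$
M+M^\top\succeq vv^\top/\|v\|^2. \tag{9}
$$

Second, let $\mathcal N$ be a compact set of matrices containing $0$. Passing to a convergent subsequence of minimisers shows that
$$
\lim_{t\to\infty}\ \min_{N\in\mathcal N}\big(t\|Nv\|^2+\mathcal V(N)\big)=\min\{\mathcal V(N):N\in\mathcal N,\ Nv=0\}. \tag{10}
$$

### D.1 Proof of Theorem 8

Let $Q$ be the spectral projection of $N^\top N$ on $[0,1/6]$. Then $I-Q\preceq6N^\top N$. Since $\|N\|\le1$, we also have
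$$
Q\preceq\tfrac65(I-N^\top N)\preceq\tfrac65(M+M^\top).
$$
Compressing by $\Pi_s$ gives $\|\Pi_sQ\Pi_s\|_F\le\frac{12}5\|M\Pi_s\|_F$. Squaring and integrating in $s$, we obtain $d_{\rm sch}(Q)\le6\mathcal V(N)$. Lemma 3(i) gives the first claim.

For a one-phase run, $N$ is a positive contraction. Let $Q$ be its spectral projection on $[0,1/2]$. Then $I-Q\preceq4N^2$ and $Q\preceq4M^2$, so $d_{\rm fix}(Q)\le4\mathcal V(N)$. Apply Lemma 3(i) again. ∎

### D.2 Proof of Theorem 10

The hard instance for $m\ge2$ has orthonormal basis $e_0,\dots,e_K$, with
$$
\delta_j=4^{-K-j},\qquad \Sigma=\operatorname{diag}(1,\delta_1^{-4},\dots,\delta_K^{-4}),\qquad v=e_0+\sum_{j=1}^K\delta_je_j. \tag{11}
$$

**Lemma 14.** There is a universal $K_0$ such that the following holds for $K\ge\max(K_0,m)$. If $N$ is a product of $m$ positive contractions and $Nv=0$, then $\mathcal V(N)\ge cK^3/m^2$.

*Proof.* Define $\lambda\ge0$ by $\mathcal V(N)=\lambda^2K/2$. We must show that $\lambda\ge cK/m$, so we may assume $\lambda\le K$. Let
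$$
Z_{ij}=\frac{M_{ij}}{\delta_i\delta_j},\qquad 1\le i,j\le K .
$$
Since $\|v\|^2\le2$, (9) gives
$$
Z+Z^\top\succeq\tfrac12\mathbf 1\mathbf 1^\top. \tag{12}
$$
Also $\sum_{j\ge1}\delta_j^{-4}\|Me_j\|^2\le\lambda^2K/2$. Hence $\|Me_j\|\le K^2\delta_j^2$ for every $j\ge1$. Moreover, at least $K/2$ indices are *good*, meaning that $\|Me_j\|\le\lambda\delta_j^2$. At a good index, (12) gives $\lambda\ge Z_{jj}\ge1/4$.

**Step 1: the antisymmetric part is close to rank $2m$.** Write $N=(I-D_m)\cdots(I-D_1)$ with $0\preceq D_k\preceq I$. Let $N_k=(I-D_k)\cdots(I-D_1)$ and $N_0=I$. For every $x$,
$$
\|D_k^{1/2}x\|^2\le\|x\|^2-\|(I-D_k)x\|^2 .
$$
For $j\ge1$, it follows that
$$
\|D_k^{1/2}N_{k-1}e_j\|^2\le1-\|Ne_j\|^2\le2M_{jj}\le2K^2\delta_j^2 .
$$
Now $I-N_k=\sum_{l\le k}D_lN_{l-1}$ and $m\le K$. The triangle inequality therefore bounds both $\|(I-N_k)e_j\|$ and $\|D_k^{1/2}e_j\|$ by $2K^2\delta_j$. In particular, $|(D_k)_{il}|\le4K^4\delta_i\delta_l$ for $i,l\ge1$.

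For $i,j\ge1$, expand
$$
M_{ij}=\sum_k(D_k)_{ij}-\sum_k(D_k)_{i0}(I-N_{k-1})_{0j}-\sum_k\sum_{l\ge1}(D_k)_{il}(I-N_{k-1})_{lj}.
$$
The first term is symmetric in $(i,j)$. The second defines a matrix of rank at most $m$. The third has absolute value at most $8K^74^{-K}\delta_i\delta_j$. So, for $K_0$ large enough,
$$
Z-Z^\top\ \text{is within Frobenius distance 1 of a matrix of rank at most }2m. \tag{13}
$$

**Step 2: a nearly triangular resolvent.** Restrict $Z$ to the good indices, and renumber them in increasing order as $1,\dots,p$, where $p\ge K/2$. Properties (12) and (13) are preserved.

For $i\le j$, goodness gives $|Z_{ij}|\le\lambda4^{-(j-i)}$. Since $Z+Z^\top\succeq0$, we also have $|Z_{ij}+Z_{ji}|\le2\lambda$, so $|Z_{ij}|\le3\lambda$ for $i>j$. The matrix $\hat Z_{ij}=2^{j-i}Z_{ij}$ is a diagonal conjugate of $Z$. Summing over its diagonals gives $\|\hat Z\|\le5\lambda$.

Put $s=1/(100\lambda)$ and $Y=(I+sZ)^{-1}$. The Neumann series gives $\|(I+s\hat Z)^{-1}-I\|\le1/19$. Undoing the conjugation,
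$$
|(Y-I)_{ij}|\le2^{-(j-i)}/19\qquad(i\le j). \tag{14}
$$
By (12), $\|Y\|\le1$. Thus $Y^\top-Y=sY(Z-Z^\top)Y^\top$ has operator norm at most 2. By (13) and $s\le1$, its singular values beyond the first $2m$ have squares summing to at most 1. Hence
$$
\|Y-Y^\top\|_F^2\le8m+1\le9m. \tag{15}
$$

**Step 3: every long interval contributes to (15).** Let $J\subset\{1,\dots,p\}$ be an interval of length $r=\lceil12800\lambda\rceil$. Put $y=Y\mathbf 1_J$, so that $\|y\|^2\le r$. Split $y=y'+y''$, where $y'$ keeps the coordinates up to $\max J$.

The quantity $y'^\top Zy''$ involves only the strictly upper triangular part of $Z$, which has norm at most $\lambda/3$. By (12),
$$
\frac s4\langle\mathbf 1,y'\rangle^2\le y'^\top(I+sZ)y'=y'^\top\mathbf 1_J-s\,y'^\top Zy''\le2r .
$$
Therefore $|\langle\mathbf 1,y'\rangle|\le\sqrt{800\lambda r}\le r/4$. On the other hand,
$$
\langle\mathbf 1,y'\rangle=\sum_{j\in J}\Big(\sum_{i\le j}Y_{ij}+\sum_{i\in J,\ i>j}Y_{ji}\Big)+\sum_{i,j\in J,\ i>j}(Y-Y^\top)_{ij}.
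$$
By (14), each bracket is at least $1-3/19>3/4$. The last sum thus has absolute value at least $r/2$. By Cauchy–Schwarz, the $J\times J$ block of $Y-Y^\top$ has Frobenius norm at least $1/2$.

There are $\lfloor p/r\rfloor$ disjoint intervals of length $r$, so (15) gives $\lfloor p/r\rfloor\le36m$. Since $\lambda\ge1/4$, we have $r\le12804\lambda$. Hence $K/2\le37m\cdot12804\lambda$, and so $\lambda\ge10^{-6}K/m$. ∎

*Proof of Theorem 10.* Products of $m$ positive contractions form a compact set. By Lemma 3(i) and (10), it suffices to find $\Sigma$ and $v$ such that every such product with $Nv=0$ has
$$
\mathcal V(N)\ge c\,\Gamma_m(\chi)\,d_{\rm sch}(Q),\qquad Q=vv^\top/\|v\|^2 .
$$

For $m=1$, take $\Sigma=\operatorname{diag}(1,\chi)$ and a unit vector $v$ with $v_2^2=\chi^{-1/2}$. Then $d_{\rm sch}(Q)\le1+\chi v_2^4=2$. Symmetry gives $v^\top M=v^\top$, so $\mathcal V(N)\ge v^\top\Sigma v\ge\sqrt\chi$.

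For $m\ge2$, let $K=\lfloor\log\chi/\log4^8\rfloor$. If $K<\max(K_0,m)$, then $\Gamma_m(\chi)\le C$, and the instance $d=1$, $\Sigma=1$ suffices.

Otherwise use (11), for which $\kappa(\Sigma)=4^{8K}\le\chi$. Here $\sigma_iv_i^4=1$ and $\sum_{j\ge i}v_j^2\le2v_i^2$ for every $i$, so
$$
d_{\rm sch}(Q)\le2\sum_i\sigma_iv_i^2\sum_{j\ge i}v_j^2\le4(K+1).
$$
Since $\Gamma_m(\chi)\le C(K/m)^2$, Lemma 14 gives the claim. ∎

### D.3 Proofs of Propositions 11 and 12

*Proof of Proposition 11.* Let $p=1+\varepsilon$ and $\delta_k=k^{-p/4}$ for $k\le d/2$. Let $\Sigma$ have orthonormal eigenvectors $u_k,w_k$ with eigenvalues $1$ and $\delta_k^4$, respectively. Put
$$
v_k=\delta_ku_k+\sqrt{1-\delta_k^2}\,w_k,\qquad \Theta=\Big\{\sum_k\pm k^{-p/2}v_k\Big\}.
$$
Every $\theta\in\Theta$ has $\|\theta\|^2=\sum_kk^{-p}\le1+1/\varepsilon$.

For symmetric $N$ we have $\langle u_k,Nv_k\rangle+\langle Mu_k,v_k\rangle=\delta_k$. Hence $\|Nv_k\|^2+\|Mu_k\|^2\ge\delta_k^2/2$. Averaging Lemma 3(i) over the signs,
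$$
\sup_\Theta\mathcal R\ge\frac12\sum_k\Big(k^{-p}\|Nv_k\|^2+\frac{\|Mu_k\|^2}n\Big)\ge\frac1{4n}\sum_{k\le n^{1/p}}\delta_k^2\ge\frac18n^{1/p-3/2}.
$$
Since $1/p\ge1-\varepsilon$, this proves (i).

For (ii), take $N=(\sum_ku_ku_k^\top)(I-\sum_kv_kv_k^\top)$. On block $k$, we have $M=w_kw_k^\top+\delta_ku_kv_k^\top$. So $Mu_k=\delta_k^2u_k$ and $\|Mw_k\|^2\le2$. This gives $\mathcal V(N)\le3\sum_k\delta_k^4\le3(1+1/\varepsilon)$. Now apply Lemma 3(ii), whose bias term vanishes on $\Theta$. ∎

*Proof of Proposition 12.* The inequality in Lemma 3(i) holds for arbitrary $P_t$. Let $Q$ be the spectral projection of $N^\top N$ on $[0,1/4]$. Then $I-Q\preceq4N^\top N$, and $\|Mx\|\ge\|x\|/2$ on $\operatorname{ran}Q$. Hence
$$
d_{\rm fix}(Q)\le\lambda_{\max}(\Sigma)\operatorname{rank}Q\le4\lambda_{\max}(\Sigma)\|M\|_F^2\le4\chi\,\mathcal V(N).
$$
The one-phase case of Theorem 6 gives the factor $8\chi$.

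For the converse, let $\Sigma=\operatorname{diag}(1,\chi)$, and let $\theta$ be a large multiple of $v=e_1+e_2$. Take $P=ve_1^\top$, $\eta_t=1/(t+1)$ and i.i.d. uniform indices. Since $P^2=P$, we have $N=I-P$ and $\Phi_t=P/T$. Thus $N\theta=0$ and $\mathcal V(N)=2$. By (4), the risk is at most $2/n$ when $T\ge n$.

In contrast, if $\|N\|\le1$ and $Nv=0$, then (9) gives $M_{22}\ge1/4$, so $\mathcal V(N)\ge\chi/16$. By Lemma 3(i) and (10), every run of Definition 1 has risk at least $\chi/(40n)$ once $n\|\theta\|^2$ is large enough. ∎
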